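\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pv}{\mathrm{pv}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\T}{\top}

\begin{document}
\title{Full semiparametric likelihood inference for non-ignorable missing data without identifiability or nonsingular information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood inference for non-ignorable missing data usually presumes that the parameters are identifiable and the information matrix is nonsingular. Both properties depend on the unknown truth, and both can fail in simple normal models. For analytic models with a compact parameter space, we remove both assumptions from the full semiparametric likelihood theory of Liu, Li and Qin, and we allow non-logistic propensity scores. The key fact is that fixing the response mean always restores the two properties. A conditional calibration of the empirical likelihood ratio then gives a confidence set for the mean whose coverage tends to the nominal level uniformly. Along every sequence of distributions, this set and the maximum likelihood estimator achieve any rate that an estimator can achieve locally. At an identifiable point the rate is $n^{-1/(2k)}$, where, under a logistic propensity score, $k$ is the order of the first nonlinear conditional cumulant of the nonrespondents. For $k=1$ the set is equivalent to the efficient Wald interval. For odd $k\ge3$ it is asymptotically most accurate among unbiased sets.
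\end{abstract}

\noindent\textbf{Key words and phrases:} Conditional inference; Empirical likelihood; Identifiability; Non-ignorable missing data; Singular information.

\section{Introduction}

In surveys and medical studies, the chance that a response is recorded often depends on the response itself. Let $Y$ be the response and $X$ a vector of fully observed covariates, and let $D=1$ if $Y$ is recorded and $D=0$ otherwise. The missingness is non-ignorable if the propensity score $\pr(D=1|x,y)$ varies with $y$. The observed data may then fail to determine $\mu=\E(Y)$, even under parametric assumptions (Miao et al., 2016). A common remedy is an instrument, that is, a covariate excluded from the propensity score (Wang et al., 2014).

Liu, Li and Qin (2022), henceforth LLQ, combined a logistic propensity score with a parametric model for $\pr(y|x,D=1)$ and left the covariate distribution unspecified. Their Theorems 1--3 state that the maximum likelihood estimators (MLEs) of the parameters and of $\mu$ are asymptotically normal and efficient, and that the likelihood ratio has a chi-square limit. These results concern a fixed distribution at which the parameter is identifiable and the information matrix $V$ is nonsingular. Related work relaxes the outcome model (Morikawa and Kim, 2021; Li, Qin and Liu, 2023) or supplies identifiability conditions (Beppu et al., 2022), but its inference also rests on identification. Li, Miao and Tchetgen Tchetgen (2023) allow the joint law to be unidentified, provided that the mean is identified through a shadow variable.

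Without an instrument, identification comes from nonlinearity in the respondents' regression, which may be slight or absent. Less is known in such cases. Rotnitzky et al.\ (2000) found pointwise limits for identifiable parametric models whose information has rank one less than full. Ekvall and Bottai (2022) obtained uniformly valid score regions for a whole parameter vector near certain singular points. For missing data, B\"ucker (2026) studies a shadow variable of vanishing relevance, and reports Anderson--Rubin sets for a mean in a linear shadow model, due to Nakano and Hoshino.

In this paper we develop inference for $\mu$ that covers identified, weakly identified, singular and unidentified points together. We keep the likelihood of LLQ and calibrate its ratio conditionally on the restricted fit. The conditioning principle is not new. It underlies the tests of Moreira (2003) and Andrews and Mikusheva (2016), the sampling method of Barber and Janson (2022), and the conditional bootstrap likelihood ratio test of Tuvaandorj (2026). Andrews and Mikusheva prove uniform validity for a fixed vector of moment conditions when the structural nuisance parameters are well identified, and efficiency under strong identification. Here we prove that the nuisance parameters are always well identified once $\mu$ is fixed. We treat the full likelihood, and we determine the precision of the confidence set when strong identification fails. The results improve on those of LLQ in four ways.
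\begin{enumerate}
\item The coverage is asymptotically exact, uniformly, with no identifiability or rank condition (Theorem \ref{t1}). With chi-square calibration it can be arbitrarily close to zero, even along identifiable points with nonsingular $V$ (Example \ref{ex3}).
\item The MLE and the confidence set achieve the best local rate along every sequence of distributions (Theorem \ref{t2}).
\item Their limits are found at every identifiable point (Theorem \ref{t3}). When $V$ is nonsingular, nothing is lost to first order against the efficient interval of LLQ. Optimality extends to all singular points of odd order (Corollary \ref{c1}).
\item The propensity score need not be logistic.
\end{enumerate}
In exchange, we assume analytic dependence on the parameter, a compact parameter space, and moment bounds over that space.

Section 2 describes the model and the effect of fixing the mean. Section 3 gives the method and the main results, Section 4 has three examples, and Section 5 discusses limitations. Conditions and proofs are in the appendices.

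\section{Model and its identifiability}

\subsection{Model set-up}

We observe $n$ independent copies $(x_i,d_i,d_iy_i)$ of $(X,D,DY)$. The distribution $G$ of $X$ is unknown and has support $\cX$. We assume that
\begin{equation}\label{model}
\frac{\pr(D=0|x,y)}{\pr(D=1|x,y)}=\psi(\alpha+u^\T\beta+\gamma y),\qquad \pr(y|x,D=1)=f(y|x,\xi).
\end{equation}
Here $u=u(x)$ is a known vector, and $\psi>0$ is a known function with $\psi'>0$. The model of LLQ has $\psi=\exp$, with $u=x$ or a subvector of $x$. Put $\theta=(\alpha,\beta^\T,\gamma,\xi^\T)^\T$. Suppressing the arguments of $\psi$ and $f$, define
\begin{gather*}
t_\theta(x)=\log\int\psi f\,dy,\qquad \pi_\theta=\frac{e^{t_\theta}}{1+e^{t_\theta}},\qquad w_\theta=\pi_\theta(1-\pi_\theta),\\
K_\theta(x)=\{1-\pi_\theta(x)\}\int y(1+\psi)f\,dy .
\end{gather*}
Then $\pi_\theta(x)=\pr(D=0|x)$ and $K_\theta(x)=\E(Y|x)$, so the response mean is $\mu(\theta,G)=\int K_\theta\,dG$.

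The likelihood is maximized over a compact rectangle $\Theta$. The truth $P=(\theta,G)$ lies in $\cP=\Theta_0\times\mathcal G$, where $\Theta_0$ is any compact subset of the interior of $\Theta$ and $\mathcal G$ is a class of covariate distributions described in Appendix 1.

Let $\mathcal I(x,\xi)$ be the Fisher information of $f(\cdot|x,\xi)$, and let $\nabla$ denote differentiation in $\theta$. At $(\theta,G)$ set
\begin{gather*}
J=\E[\{1-\pi_\theta(X)\}\mathcal I(X,\xi)],\qquad V=\E[w_\theta(X)\{\nabla t_\theta(X)\}^{\otimes2}]+\mathrm{diag}(0,J),\\
A=\E\{\nabla K_\theta(X)\},\qquad v=\mathrm{Var}\{K_\theta(X)\},
\end{gather*}
where $b^{\otimes2}=bb^\T$. A vector $b$ of the same length as $\theta$ has blocks $b_\alpha,b_\beta,b_\gamma,b_\xi$.

\subsection{Model identifiability}

Two parameters give the same law of the observed data exactly when $\xi=\xi'$ and $t_\theta=t_{\theta'}$. We then write $\theta\sim\theta'$. We call $\theta$ identifiable if no other point of $\Theta$ is equivalent to it. The next result says that every failure of identifiability, global or infinitesimal, moves the mean.

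\begin{proposition}\label{p1}
Assume Conditions A1--A3 in Appendix 1, and let $(\theta,G)\in\cP$.
\begin{enumerate}
\item[(a)] If $\theta'\sim\theta$ and $\theta'\ne\theta$, then $(\gamma'-\gamma)\{\mu(\theta',G)-\mu(\theta,G)\}>0$.
\item[(b)] If $Vb=0$ and $b\neq0$, then $b_\gamma A^\T b>0$. Hence $V+AA^\T$ is positive definite.
\item[(c)] $|A|^2+v>0$.
\end{enumerate}
\end{proposition}

The proof is a single-crossing argument. Monotonicity of the mean in a tilting parameter is familiar from sensitivity analysis (Scharfstein et al., 1999), and Hirano et al.\ (2001) and Nevo (2003) identify selection models from external marginal information. Here that information is supplied by the hypothesis being tested.

\section{Semiparametric empirical likelihood inference}

\subsection{Empirical likelihood}

Following Owen (2001), let $G$ put mass $p_i>0$ on $x_i$, with $\sum p_i=1$. Up to a constant, the full log-likelihood is $\ell(\theta,p)=\ell(\theta)+\sum_i\log(np_i)$, where
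\[
\ell(\theta)=\sum_{i=1}^n\big[d_i\log f(y_i|x_i,\xi)+(1-d_i)t_\theta(x_i)-\log\{1+e^{t_\theta(x_i)}\}\big].
\]
For $\psi=\exp$ this is the likelihood of LLQ, written in terms of the law of $X$ instead of $\pr(D=1)$ and the law of $X$ given $D=1$. Let $\mu(\theta,p)=\sum_ip_iK_\theta(x_i)$ and $\bar K(\theta)=n^{-1}\sum_iK_\theta(x_i)$. If $\hat\theta$ is any maximizer of $\ell(\theta)$, the MLE of the mean is $\hat\mu=\bar K(\hat\theta)$. The likelihood ratio for the mean is
\[
R(\mu)=2\Big\{\max_{\theta,p}\ell(\theta,p)-\max_{\mu(\theta,p)=\mu}\ell(\theta,p)\Big\}.
\]
We write $\tilde\theta$ for the $\theta$-component of any maximizer in the second term.

\subsection{Interval estimation of the response mean}

Fix $\mu$. Let $\tilde J,\tilde A,\tilde v$ be $J,A,v$ evaluated at $\tilde\theta$ and the empirical distribution of the $x_i$. For a triple $g=(h,\zeta,s)$, consisting of a function on $\cX$, a vector of the length of $\xi$ and a scalar, define
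\[
\mathsf Bg=\Big(\{w_{\tilde\theta}(x_1)/n\}^{1/2}h(x_1),\ldots,\{w_{\tilde\theta}(x_n)/n\}^{1/2}h(x_n),\ (\tilde J^{1/2}\zeta)^\T,\ s\Big)^\T.
\]
We use two sets of triples:
\begin{align*}
\tilde\cT&=\big\{\big(\sqrt n(t_\theta-t_{\tilde\theta}),\sqrt n(\xi-\tilde\xi),s\big):\theta\in\Theta,\ s\in\R\big\},\\
\tilde\cL&=\big\{(b^\T\nabla t_{\tilde\theta},b_\xi,s):\tilde A^\T b+\tilde v^{1/2}s=0\big\}.
\end{align*}
The first is the whole model seen from the restricted fit, with no linearization. The second is the tangent space of the hypothesis. The coordinate $s$ accounts for the unknown $G$.

Draw a standard normal vector $\varepsilon$, let $\varepsilon^\perp$ be its residual after orthogonal projection on $\mathsf B\tilde\cL$, and put
\[
R^*(\mu)=|\varepsilon^\perp|^2-\min_{g\in\tilde\cT}|\varepsilon^\perp-\mathsf Bg|^2 .
\]
Each draw requires one nonlinear least squares fit. The matrix $V$ is never inverted.

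Let $1-a$ be the confidence level and $z$ the standard normal $(1-a/2)$-quantile. Since $R$ may tend to zero when the data say nothing about $\gamma$, we break ties near zero. Fix any $c_0\in(0,z^2)$, take independent uniform variables $U,U^*$ on $(0,1)$, and define
\[
\pv(\mu)=\pr^*\big[\max\{R^*(\mu),c_0U^*\}>\max\{R(\mu),c_0U\}\big],\qquad C_n=\{\mu:\pv(\mu)>a\}.
\]
Here $\pr^*$ refers to $(\varepsilon,U^*)$ only. We set $\pv(\mu)=0$ if no $(\theta,p)$ has mean $\mu$.

\begin{theorem}\label{t1}
Under Conditions A1--A3, as $n\to\infty$,
\[
\sup_{P\in\cP}\ \sup_{0\le y\le1}\big|\pr_P[\pv\{\mu(P)\}\le y]-y\big|\to0 .
\]
In particular, $\pr_P\{\mu(P)\in C_n\}\to1-a$ uniformly over $\cP$.
\end{theorem}

Setting $U=0$ gives a nonrandomized set that contains $C_n$ and is therefore uniformly valid. The remaining results of this section hold for that set too.

\subsection{Rates of convergence}

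A valid confidence set may still be needlessly large. We compare $C_n$ with estimators that are tailored to a given sequence $P_n=(\theta_n,G_n)$ in $\cP$ and may use knowledge of $G_n$. Call $r_n\ge n^{-1/2}$ \emph{attainable along} $(P_n)$ if some estimator $\check\mu_n$ has the following property. For every sequence $\theta_n'\in\Theta$ such that the laws of the sample under $(\theta'_n,G_n)$ are contiguous to those under $P_n$,
\[
\check\mu_n-\mu(\theta_n',G_n)=O_p(r_n)\quad\text{under }(\theta'_n,G_n).
\]

\begin{theorem}\label{t2}
Assume Conditions A1--A3.
\begin{enumerate}
\item[(1)] For every sequence $(P_n)$ in $\cP$ and every rate $r_n$ attainable along it,
\[
\sup_{\mu\in C_n\cup\{\hat\mu\}}|\mu-\mu(P_n)|=O_p(r_n)\quad\text{under }P_n .
\]
\item[(2)] Under a fixed $(\theta_0,G)\in\cP$, the largest distance from a point of $C_n\cup\{\hat\mu\}$ to the identified set $\{\mu(\theta,G):\theta\sim\theta_0\}$ tends to zero in probability.
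\end{enumerate}
\end{theorem}

The proof bounds both the error of our procedure and any attainable rate by a modulus of continuity, in the manner of Donoho and Liu (1991).

\subsection{Limiting distributions and efficiency}

Let $I_k=\R$ for odd $k$ and $I_k=[0,\infty)$ for even $k$. The likelihood ratio for $\eta$, based on one observation $N$ from a normal law with mean $\eta\in I_k$ and variance one, is
\[
R_k(N,\eta)=(N-\eta)^2-\min_{\eta'\in I_k}(N-\eta')^2 .
\]
Let $\kappa_j(x)$ be the true $j$th cumulant of $Y$ given $X=x$ and $D=0$.

\begin{theorem}\label{t3}
Assume Conditions A1--A3. Fix $(\theta_0,G)\in\cP$ with $\theta_0$ identifiable, and let $\mu_0=\mu(\theta_0,G)$. There are an integer $k\ge1$, a constant $\sigma>0$ and asymptotically standard normal variables $N_n$ such that the following hold, with $\eta_n(\mu)=\sqrt n(\mu-\mu_0)^k/\sigma$.
\begin{enumerate}
\item[(1)] $k=1$ if and only if $V$ is nonsingular, and then $\sigma^2=v+A^\T V^{-1}A$. If $\psi=\exp$, then $k$ is the smallest $j$ for which $\kappa_j$ is not an affine function of $u$. In that case, for $k\ge2$, we have $\sigma=\{\E(\pi_{\theta_0}\kappa_2)\}^k/\tau$, where
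\[
\tau^2=\min_{b:\,b_\gamma=0}\Big[\E\{w_{\theta_0}(\kappa_k/k!-b^\T\nabla t_{\theta_0})^2\}+b_\xi^\T Jb_\xi\Big].
\]
\item[(2)] Up to $o_p(1)$, $\eta_n(\hat\mu)$ equals $N_n$ for odd $k$ and $\max(N_n,0)$ for even $k$. Also $\sup_{\mu\in C_n}|\mu-\mu_0|=O_p(n^{-1/(2k)})$, and no faster rate is attainable.
\item[(3)] For each $M$, uniformly over $|\eta_n(\mu)|\le M$,
\[
R(\mu)=R_k\{N_n,\eta_n(\mu)\}+o_p(1).
\]
Uniformly over the same set, the conditional law of $R^*(\mu)$ is within L\'evy distance $o_p(1)$ of the law of $R_k(\eta+N',\eta)$, where $\eta=\eta_n(\mu)$ and $N'$ is standard normal.
\item[(4)] If $k$ is odd, then for every $\epsilon>0$, with probability tending to one,
\[
\{\mu:|\eta_n(\mu)-\eta_n(\hat\mu)|\le z-\epsilon\}\subset C_n\subset\{\mu:|\eta_n(\mu)-\eta_n(\hat\mu)|\le z+\epsilon\}.
\]
\end{enumerate}
\end{theorem}

For $k=1$, part (4) says that $C_n$ is equivalent to $\hat\mu\pm z\sigma/\sqrt n$, and for $\psi=\exp$ this $\sigma^2$ is the efficiency bound of LLQ. The rates $n^{-1/(2k)}$ and the distinction between odd and even $k$ agree with the parametric theory of Rotnitzky et al.\ (2000). Theorem \ref{t3} identifies $k$ and shows that one uniformly exact procedure, which is not told $k$, reproduces the exact likelihood ratio inference of each limit model. For even $k$ that inference is the construction of Feldman and Cousins (1998).

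Call a sequence of confidence sets \emph{locally unbiased} at $(\theta_0,G)$ if two things hold under every contiguous sequence $(\theta_n',G)$. The lower limit of its probability of covering the true mean is at least $1-a$, and the upper limit of its probability of covering any nonrandom sequence of values is at most $1-a$.

\begin{corollary}\label{c1}
In Theorem \ref{t3}, let $k\ge3$ be odd. Then $C_n$ is locally unbiased, and for every locally unbiased $C_n'$ and every real $y$,
\[
\liminf_n\pr\{\mu_0+yn^{-1/(2k)}\in C_n'\}\ge\lim_n\pr\{\mu_0+yn^{-1/(2k)}\in C_n\}.
\]
\end{corollary}

All these results also hold for the tilting parameter $\gamma$. One replaces $K_\theta$ by the constant function $\gamma$, and $\E(\pi_{\theta_0}\kappa_2)$ by $1$. Indeed, the proofs use only the smoothness of $K_\theta$ and Proposition \ref{p1}, whose conclusions remain true after this replacement.

\section{Examples}

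In all three examples $\psi=\exp$.

\begin{example}
Let $X$ be standard normal and $u=x$. Let $f$ be normal with mean $\xi_1+\xi_2x+\xi_3x^2$ and variance $\exp(\xi_4+\xi_5x)$, a model used by LLQ. Then
\[
t_\theta(x)=\alpha+\beta x+\gamma(\xi_1+\xi_2x+\xi_3x^2)+\tfrac12\gamma^2\exp(\xi_4+\xi_5x).
\]
If $\xi_3\neq0$, the parameter is identifiable and $k=1$. If $\xi_3=0$ and $\xi_5\ne0$, the data determine only $\gamma^2$. The parameter is then identifiable at $\gamma=0$, with $k=2$ and rate $n^{-1/4}$. If $\xi_3=\xi_5=0$, a continuum of values of $\gamma$ fits the observed law. Theorems \ref{t1} and \ref{t2} cover all these cases and all transitions between them.
\end{example}

\begin{example}
Every order $k$ occurs. Let $\cX=[-1,1]$, $u=x$, $\xi\in[1/4,3/4]$ and
\[
f(y|x,\xi)=2^{-k}\binom ky\{1+(-1)^{k-y}\xi x^2\},\qquad y=0,\ldots,k .
\]
Then $t_\theta(x)=\alpha+\beta x+k\log\{(1+e^\gamma)/2\}+\log\{1+\xi x^2\tanh^k(\gamma/2)\}$. The last term is affine in $x$ only for $\gamma=0$, and its expansion in $\gamma$ starts with $\xi x^2(\gamma/2)^k$. So every point with $\gamma=0$ is identifiable and has order $k$.
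\end{example}

\begin{example}\label{ex3}
Chi-square calibration is not uniformly valid. Let $X$ be standard normal in $\R^m$, let $u$ be empty, and let $f$ be normal with mean $x^\T\xi$ and variance one. Take $\Theta=[-3,3]\times[-2,2]\times[-1,1]^m$, and let the truth be $\alpha=\gamma=0$, $\xi=(1/n,0,\ldots,0)^\T$. For each $n$ this point is identifiable and $V$ is nonsingular.

Here $t_\theta=\alpha+\gamma^2/2+\gamma x^\T\xi$. In the notation of Appendix 3, $\cT=\{(c+\gamma x^\T\zeta,\zeta,s):|\gamma|\le2\}$ with $c,\zeta,s$ free, and $\cL$ is its subset with $\gamma=0$. Also $w_{\theta_*}=1/4$, and $J$ is half the identity matrix. Put $\gamma=\sqrt2\tan\phi$. By \eqref{Rlim}, the likelihood ratio at the true mean converges in distribution to
\[
\max_{|\phi|\le\arctan\sqrt2}\big\{N_1^\T N_2\sin2\phi+(|N_1|^2-|N_2|^2)\sin^2\phi\big\},
\]
where $N_1,N_2$ are independent standard normal $m$-vectors. Divided by $\sqrt m$, this converges as $m\to\infty$ to $\max_\phi(W_1\sin2\phi+2W_2\sin^2\phi)$, with $W_1,W_2$ standard normal. The last maximum is positive whenever $W_1\ne0$. Hence the limiting coverage of $\{\mu:R(\mu)\le z^2\}$ tends to zero as $m$ grows, whereas that of $C_n$ is $1-a$ for every $m$.
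\end{example}

\section{Discussion}

Inference on the mean in model \eqref{model} does not require a prior decision about identifiability. When the data carry little information on $\gamma$, the set $C_n$ reflects this by being wide or disconnected. Both parts of \eqref{model} must still be correctly specified, and we have not treated a nonparametric $f$. For even $k$, and along general drifting sequences, we have proved optimality of the rate only. The results are asymptotic, and we have not studied finite-sample performance numerically.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix 1: Regularity conditions}

The set $\cX$ is a closed subset of a Euclidean space, and $dy$ is a $\sigma$-finite measure on $\R$ not concentrated at one point. The model is defined on a neighbourhood of $\Theta$. There is a continuous $F(x)\ge1+|x|$ for which the following hold.
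\begin{enumerate}
\item[(A1)] The class $\mathcal G$ is weakly closed, each of its members has support $\cX$, and $\sup_{G\in\mathcal G}\int F^3dG<\infty$. The function $u$ is continuous, and $1$ and the components of $u$ are linearly independent on $\cX$.
\item[(A2)] For some complex neighbourhood $\Omega$ of $\Theta$, $t_\theta(x)$ extends to a continuous function on $\cX\times\Omega$ that is holomorphic in $\theta$ and bounded in modulus by $F(x)$. On $\cX\times\Theta$, $K_\theta(x)$ and $\nabla K_\theta(x)$ are continuous and bounded by $F(x)$. The integrals $\int\psi f\,dy$ and $\int y\psi f\,dy$ can be differentiated in $(\alpha,\beta,\gamma)$ under the integral sign.
\item[(A3)] The density $f$ is positive, and $\log f$ is three times continuously differentiable in $\xi$. The function $\log f$ and these derivatives are bounded by some $F_1(x,y)$ with $\sup_\xi\int F_1^3f\,dy\le F(x)^3$. Given $x$, the score has mean zero and the Hessian of $\log f$ has mean $-\mathcal I(x,\xi)$. Both $\mathcal I(x,\xi)$ and the Kullback--Leibler divergence $\mathrm{kl}(x,\xi,\xi')$ are continuous. If $\xi'\ne\xi$, then $\mathrm{kl}(x,\xi,\xi')>0$ for some $x$. If $\zeta\ne0$, then $\zeta^\T\mathcal I(x,\xi)\zeta>0$ for some $x$.
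\end{enumerate}

Condition A3 concerns only the respondents' regression. None of the conditions restricts the identifiability of $\gamma$ or the rank of $V$. The class $\mathcal G$ may be a single distribution. It may also consist of all $G$ that obey a given moment bound and satisfy $G\ge\nu$, for a fixed measure $\nu$ with support $\cX$.

For $\psi=\exp$, one can take $F(x)=Ce^{C|x|}$ for normal regression with polynomial mean and log-linear variance, and for log-linear Poisson regression. With bounded covariates and $u=x$, binary logistic regression satisfies A2 and A3 for every real analytic $\psi$, including the probit odds. In these examples the regressors are assumed linearly independent.

Maximizers are chosen measurably, and probabilities are outer probabilities where necessary.

\section*{Appendix 2: Proof of Proposition 1}

(a) Let $\rho=\{\psi(\alpha'+u^\T\beta'+\gamma'y)-\psi(\alpha+u^\T\beta+\gamma y)\}f$. Equivalence gives $\int\rho\,dy=0$ for every $x$. If $\gamma'=\gamma$, strict monotonicity of $\psi$ forces $\alpha'+u^\T\beta'=\alpha+u^\T\beta$ on $\cX$, so $\theta'=\theta$. Thus $\gamma'\ne\gamma$, and $(\gamma'-\gamma)\rho$ has the sign of $y-y_x$ for some $y_x$. Since $\pi_{\theta'}=\pi_\theta$,
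\[
(\gamma'-\gamma)(K_{\theta'}-K_\theta)=(1-\pi_\theta)\int(y-y_x)(\gamma'-\gamma)\rho\,dy>0 .
\]
Integration over $x$ gives (a).

(b) By A1 and A3, $J$ is positive definite. So $Vb=0$ implies $b_\xi=0$ and $b^\T\nabla t_\theta=0$ on $\cX$. With $L(x,y)=b_\alpha+u^\T b_\beta+b_\gamma y$, this means $\int L\psi'f\,dy=0$. If $b_\gamma=0$, it follows that $b=0$. Hence $b_\gamma\ne0$. Because $b^\T\nabla\pi_\theta=0$,
\begin{equation}\label{slope}
b_\gamma b^\T\nabla K_\theta=(1-\pi_\theta)\int b_\gamma yL\psi'f\,dy=(1-\pi_\theta)\int L^2\psi'f\,dy>0 .
\end{equation}

(c) The derivatives of $K_\theta$ in $\alpha$ and $\gamma$ are $(1-\pi_\theta)\int y^j(y-K_\theta)\psi'f\,dy$, with $j=0$ and $j=1$ respectively. If $v=0$, then $K_\theta\equiv\mu$, and
\[
A_\gamma-\mu A_\alpha=\E\Big\{(1-\pi_\theta)\int(y-\mu)^2\psi'f\,dy\Big\}>0. \tag*{\qedsymbol}
\]

\section*{Appendix 3: Preparation for proving Theorems 1--3}

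\subsection*{A compactness lemma}

Consider the Banach space of continuous functions on $\cX$ with finite norm $\|h\|_F=\sup|h|/F$. Let $\cH$ be the closure of
\[
\{(t_\theta-t_{\theta'})/\|t_\theta-t_{\theta'}\|_F:\ \theta,\theta'\in\Theta,\ t_\theta\neq t_{\theta'}\}.
\]
Such normalized classes govern likelihood ratios under loss of identifiability (Liu and Shao, 2003), and Watanabe (2009) controls them in analytic models by resolving singularities. We use instead Cartan's bounded division theorem (Gunning and Rossi, 1965, Section II.D), and include a proof of the form we need.

\begin{lemma}\label{l1}
The set $\cH$ is compact, and its $\epsilon$-covering numbers grow at most polynomially in $1/\epsilon$.
\end{lemma}

\begin{proof}
Write $\lambda=(\theta,\theta')$ and $\phi_x(\lambda)=\{t_\theta(x)-t_{\theta'}(x)\}/F(x)$. Fix $\lambda_0\in\Theta^2$ and a complex ball $\mathcal U\subset\Omega^2$ centred at $\lambda_0$. The ring of holomorphic germs at $\lambda_0$ is local and Noetherian. So the ideal $\mathfrak a$ generated by all the $\phi_x$ is generated by finitely many of them, say $\phi_{x^1},\ldots,\phi_{x^r}$.

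Let $\mathcal A$ be the space of bounded holomorphic functions on $\mathcal U$ whose germ lies in $\mathfrak a$. By Krull's intersection theorem, $\mathfrak a=\bigcap_j(\mathfrak a+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathfrak a+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. Hence $\mathcal A$ is closed in the supremum norm, and is a Banach space.

For large integers $m$, let $\mathcal A_m$ consist of the members of $\mathcal A$ that can be written as $\sum_ja_j\phi_{x^j}$ on the ball of radius $1/m$ about $\lambda_0$, with $a_j$ holomorphic and $|a_j|\le m$ there. These sets cover $\mathcal A$. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem, one of them contains a ball about zero. Since $|\phi_x|\le2$, we obtain
\[
\phi_x(\lambda)=\sum_{j=1}^ra_j(x,\lambda)\phi_{x^j}(\lambda),\qquad |a_j(x,\lambda)|\le C,
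\]
on a ball about $\lambda_0$, where neither the ball nor $C$ depends on $x$. By Cauchy's estimates, the $a_j(x,\cdot)$ are Lipschitz on a smaller ball, uniformly in $x$.

For real $\lambda$ in that ball, divide the identity by $\sup_x|\phi_x(\lambda)|$ whenever this is nonzero. The result has the form $\sum_jc_ja_j(\cdot,\lambda)$ with $c\in[-1,1]^r$. It therefore lies in the image of a bounded Euclidean set under a map that is Lipschitz for the supremum norm. Finitely many such balls cover $\Theta^2$, which proves the covering bound. Compactness follows from completeness.
\end{proof}

Let $\cE$ be the set of triples $g=(h,\zeta,s)$ in which $h$ is a real multiple of a member of $\cH$, and put $|g|=\|h\|_F+|\zeta|+|s|$. By Lemma \ref{l1}, $\cE$ is a closed cone whose bounded subsets are relatively compact. Put $\be=(0,0,1)$. By Cauchy's formula, each $\theta$-derivative of $t_\theta(x)$ is continuous and is bounded on $\Theta$ by a multiple of $F(x)$. Taylor expansions of $t_\theta$ therefore hold in $\|\cdot\|_F$. In particular, $(b^\T\nabla t_\theta,b_\xi,s)\in\cE$ for interior $\theta$.

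Let $\mathbb D$ be the space of continuous functions on $\cE$ that are restrictions of linear functionals. With the supremum norm over $\{g\in\cE:|g|=1\}$, it is a separable Banach space.

\subsection*{Passage to subsequences}

Let $P_n=(\theta_n,G_n)\in\cP$ and $\mu_n=\mu(P_n)$. To prove convergence in distribution, convergence in probability or tightness, it suffices to do so along a further subsequence of any given subsequence. By A1, $\mathcal G$ is weakly compact, so we may assume that $\theta_n\to\theta_*\in\Theta_0$ and $G_n\to G_*\in\mathcal G$. From now on $J,V,A,v$ are evaluated at $(\theta_*,G_*)$. Define
\[
\langle g,g'\rangle=\int w_{\theta_*}hh'\,dG_*+\zeta^\T J\zeta'+ss',\qquad \|g\|^2=\langle g,g\rangle .
\]
Since $G_*$ has full support, this is an inner product. By compactness, $\|g\|/|g|$ is bounded away from zero and infinity on $\cE\setminus\{0\}$. Set
\begin{gather*}
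\Delta_n(\theta)=\sqrt n(t_\theta-t_{\theta_n},\xi-\xi_n,0),\qquad \cT_n=\Delta_n(\Theta)+\R\be,\\
\Lambda(b,s)=(b^\T\nabla t_{\theta_*},b_\xi,s),\qquad \cL_y=\{\Lambda(b,s):A^\T b+\sqrt v\,s=y\},\qquad\cL=\cL_0 .
\end{gather*}
Note that $\|\Lambda(b,s)\|^2=b^\T Vb+s^2$.

Any sequence of sets in a separable metric space has a subsequence that converges in the sense of Kuratowski (Beer, 1993, Section 5.2). We may therefore assume that $\cT_n\to\cT$. This means that each point of $\cT$ is the limit of a sequence $g_n\in\cT_n$, and each cluster point of such a sequence is in $\cT$. The set $\cT$ is nonrandom, contains the range of $\Lambda$, and is invariant under shifts along $\be$. Also $\cT-\cT\subset\cE$, because $\cT_n-\cT_n\subset\cE$. We need no other description of $\cT$.

With $l_i(\xi)=\log f(y_i|x_i,\xi)$, define
\[
Z_n(g)=n^{-1/2}\sum_i\big[\{1-d_i-\pi_{\theta_n}(x_i)\}h(x_i)+d_i\zeta^\T\nabla_\xi l_i(\xi_n)\big]+sZ_n(\be).
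\]
Here $Z_n(\be)=\sqrt{n/v}\{\bar K(\theta_n)-\mu_n\}$ if $v>0$, and $Z_n(\be)$ is an independent standard normal variable if $v=0$. Let $Z$ be the centred Gaussian element of $\mathbb D$ with covariance $\langle\cdot,\cdot\rangle$. The following hold, with convergence in distribution and boundedness in probability.
\begin{enumerate}
\item[(S1)] The empirical distribution $\hat G_n$ of the $x_i$ tends weakly to $G_*$, and $\int F^2d\hat G_n\to\int F^2dG_*$.
\item[(S2)] Uniformly in $\xi$, $n^{-1}\sum d_i\{l_i(\xi)-l_i(\xi_n)\}\to-\int(1-\pi_{\theta_*})\mathrm{kl}(\cdot,\xi_*,\xi)\,dG_*$. Also $n^{-1}\sum d_i\nabla^2_\xi l_i(\xi_n)\to-J$, and $n^{-1}\sum d_iF_1(x_i,y_i)$ is bounded.
\item[(S3)] Jointly, $Z_n\to Z$ in $\mathbb D$ and $\sqrt n\{\bar K(\theta_n)-\mu_n\}\to\sqrt vZ(\be)$. Also $\sqrt n\sup_\theta|\bar K(\theta)-\mu(\theta,G_n)|$ is bounded.
\end{enumerate}
Statements S1 and S2 follow from the weak law for uniformly integrable arrays, with uniformity in $\xi$ from the Lipschitz bound $F_1$. For S3, the two score terms have conditional mean zero given $x_i$ and are conditionally uncorrelated. Lyapunov's theorem then gives the finite-dimensional limits. The summands are Lipschitz in $g$, respectively $\theta$, with constants whose third moments are bounded, and the index sets have polynomial covering numbers. Tightness follows from the bracketing central limit theorem for arrays (van der Vaart and Wellner, 1996, Section 2.11).

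Pass to a subsequence along which all these quantities converge jointly. By Skorokhod's theorem, and by drawing each sample from its conditional law given these quantities, we can place the samples on one space on which S1--S3 hold almost surely. \emph{We now argue at a fixed outcome in this event.} The positive constants $c,C$ may depend on the outcome, and inequalities are asserted for large $n$.

By S1, $\max_iF(x_i)=o(\sqrt n)$. Moreover, $\int\phi(x,\lambda)d\hat G_n\to\int\phi(x,\lambda)dG_*$ uniformly over $\lambda$ in a compact metric space, for every continuous $\phi$ with $|\phi|\le CF^2$. Since $w_\theta\ge e^{-F}/4$, Lemma \ref{l1} gives
\begin{equation}\label{lower}
n^{-1}\sum_iw_\theta(x_i)h(x_i)^2\ge(4n)^{-1}\sum_ie^{-F(x_i)}h(x_i)^2\ge c\qquad(h\in\cH,\ \theta\in\Theta).
\end{equation}

\subsection*{Expansions of the likelihood}

Put $Q_n(\theta)=2\{\ell(\theta)-\ell(\theta_n)\}$ and $q(g)=2Z(g)-\|g\|^2$.

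\begin{lemma}\label{l2}
(a) For all $\theta\in\Theta$, $Q_n(\theta)\le C|\Delta_n(\theta)|-c|\Delta_n(\theta)|^2$. (b) For each $M$, $Q_n(\theta)=q\{\Delta_n(\theta)\}+o(1)$ uniformly over $|\Delta_n(\theta)|\le M$.
\end{lemma}

\begin{proof}
Let $\Delta_n(\theta)=(h,\zeta,0)$. We expand in $t_\theta(x_i)$, so $\theta$ need not be near $\theta_n$. The part of $Q_n$ that involves $t_\theta$ equals
\[
2Z_n(h,0,0)-n^{-1}\sum_i\bar w_ih(x_i)^2,
\]
where $\bar w_i\ge e^{-F(x_i)}/4$ and $|\bar w_i-w_{\theta_n}(x_i)|\le|h(x_i)|/\sqrt n$. For this part, (a) follows from \eqref{lower} and S3, and (b) follows from S1 and S3.

By S2, the remaining part is $2Z_n(0,\zeta,0)-\zeta^\T\{J+o(1)+O(|\xi-\xi_n|)\}\zeta$. This gives (b), and it gives (a) for $|\xi-\xi_n|\le\delta$ with $\delta$ small. For $|\xi-\xi_n|>\delta$, the first limit in S2 bounds this part by $-cn$. That suffices, because $|\zeta|^2\le Cn$.
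\end{proof}

Let $W_n(\theta,p)=Q_n(\theta)+2\sum_i\log(np_i)+Z(\be)^2$, which differs from $2\ell(\theta,p)$ by a constant. Let $\chi_n(\theta,p)=\sqrt n\{\mu(\theta,p)-\bar K(\theta)\}$. Define weights $p(s)$ by
\[
np_i(s)=1+(nv)^{-1/2}\{s-Z(\be)\}\{K_{\theta_*}(x_i)-\bar K(\theta_*)\}
\]
if $v>0$, and by $np_i(s)=1$ if $v=0$. They are positive for bounded $s$ and large $n$.

\begin{lemma}\label{l3}
(a) Suppose that $W_n(\theta_n',p_n)$ is bounded below. Then $\Delta_n(\theta_n')$ and $\chi_n(\theta'_n,p_n)$ are bounded. Every subsequence has a further subsequence along which, for some $\theta'\sim\theta_*$ and $g=(h,\zeta,s)\in\cT$,
\[
\theta_n'\to\theta',\qquad\Delta_n(\theta_n')\to(h,\zeta,0),\qquad\chi_n\to\sqrt{v'}\{s-Z(\be)\},\qquad\limsup W_n\le q(g).
\]
Here $v'$ is the variance of $K_{\theta'}$ under $G_*$.

(b) If $\theta_n'\to\theta_*$, $\Delta_n(\theta_n')\to(h,\zeta,0)$ and $s_n\to s$, then at $(\theta_n',p(s_n))$ we have $\chi_n\to\sqrt v\{s-Z(\be)\}$ and $\liminf W_n\ge q(h,\zeta,s)$.

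(c) $\max W_n\to\sup_{\cT}q$.
\end{lemma}

\begin{proof}
We use the identity $q(h,\zeta,s)=q(h,\zeta,0)+Z(\be)^2-\{s-Z(\be)\}^2$. With $\rho_i=np_i-1$, put
\[
\Psi_n=-2\sum_i\log(np_i)=2\sum_i\{\rho_i-\log(1+\rho_i)\}\ge0 .
\]

(a) By Lemma \ref{l2}(a), both $\Delta_n(\theta_n')$ and $\Psi_n$ are bounded. Take a subsequence along which $\theta'_n\to\theta'$ and $\Delta_n(\theta_n')$ converges. Boundedness of $\Delta_n(\theta'_n)$ implies $\theta'\sim\theta_*$. For $\rho>-1$ and $r<1$,
\[
\rho-\log(1+\rho)\ge r\rho+r+\log(1-r).
\]
Apply this with $r_i=\lambda n^{-1/2}\{K_{\theta_n'}(x_i)-\bar K(\theta_n')\}$, for a fixed real $\lambda$. Since $\max|r_i|\to0$, we get $\Psi_n\ge2\lambda\chi_n-\lambda^2v'+o(1)$. Taking $\lambda=\pm1$ shows that $\chi_n$ is bounded, so we may assume that $\chi_n\to\chi$. Maximizing over $\lambda$ shows that $\chi=\sqrt{v'}s'$ for some $s'$ with $s'^2\le\liminf\Psi_n$. If $v'=0$, this holds with $\chi=s'=0$. Now take $s=s'+Z(\be)$ and use Lemma \ref{l2}(b).

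(b) If $v>0$, S1 gives the limit of $\chi_n$, and expanding the logarithm gives $\Psi_n\to\{s-Z(\be)\}^2$. If $v=0$, then $\chi_n=\Psi_n=0$. Apply Lemma \ref{l2}(b).

(c) For any $(h,\zeta,0)\in\cT$, choose $\theta_n'$ with $\Delta_n(\theta'_n)\to(h,\zeta,0)$ and take $p_i=1/n$. Then $W_n\to\max_sq(h,\zeta,s)$. This gives the lower bound, and (a) gives the upper bound.
\end{proof}

\begin{lemma}\label{l4}
Let $\sqrt n(\mu_n'-\mu_n)\to y$, and let $g_y$ be the unique maximizer of $q$ on the affine space $\cL_y$. The maximum of $W_n$ subject to $\mu(\theta,p)=\mu'_n$ tends to $q(g_y)$. The restricted MLE satisfies $\tilde\theta-\theta_n=O(n^{-1/2})$, and $\Delta_n(\tilde\theta)$ converges to a point of $g_y+\R\be$.
\end{lemma}

\begin{proof}
By Lemma \ref{l3}(b), S1 and S3,
\[
\sqrt n\big[\mu\{\theta_n+b/\sqrt n,\,p(s)\}-\mu_n\big]\to A^\T b+\sqrt v\,s
\]
locally uniformly in $(b,s)$, and the left side is continuous. Fix $(b,s)$ with $A^\T b+\sqrt vs=y$. The direction $(A,\sqrt v)$ is nonzero by Proposition \ref{p1}(c). The intermediate value theorem along this direction yields $(b_n,s_n)\to(b,s)$ at which the constraint holds exactly. By Lemma \ref{l3}(b), the lower limit of the restricted maximum is at least $q(g_y)$.

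Lemma \ref{l3}(a) therefore applies to the restricted maximizer. Any cluster point $\theta'$ of $\tilde\theta$ satisfies $\theta'\sim\theta_*$ and $\mu(\theta',G_*)=\lim\mu_n'=\mu(\theta_*,G_*)$. By Proposition \ref{p1}(a), $\tilde\theta\to\theta_*$. With $\tilde b=\sqrt n(\tilde\theta-\theta_n)$,
\[
\Delta_n(\tilde\theta)=\Lambda(\tilde b,0)+o(|\tilde b|),\qquad\sqrt n\{\bar K(\tilde\theta)-\bar K(\theta_n)\}=A^\T\tilde b+o(|\tilde b|).
\]
Both left sides are bounded, and $V+AA^\T$ is positive definite. So $\tilde b$ is bounded. Along a subsequence as in Lemma \ref{l3}(a) with $\tilde b\to b$, the constraint and S3 give $A^\T b+\sqrt vs=y$. Thus $g=\Lambda(b,s)\in\cL_y$ and $q(g_y)\le\liminf W_n\le\limsup W_n\le q(g)$. Hence $g=g_y$, and all the claims follow.
\end{proof}

\subsection*{The simulated statistic}

Let $e_1,e_2,\ldots$ be an orthonormal basis of the finite-dimensional space $\cL$. Put $\Pi Z=\sum_jZ(e_j)e_j$ and $Z^\perp=Z-\langle\Pi Z,\cdot\rangle$. These are jointly Gaussian and uncorrelated, hence independent. For $\varphi\in\mathbb D$ and $0\in\mathcal S\subset\cE$, define
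\[
\Phi(\varphi,\mathcal S)=\sup_{g\in\mathcal S}\{2\varphi(g)-\|g\|^2\}.
\]

\begin{lemma}\label{l5}
(a) $\E^*\sqrt{R^*}\le C$, whatever the value of $\tilde\theta\in\Theta$. Consequently $\sup_{\mu\in C_n}R(\mu)$ is bounded.

(b) Suppose that $\tilde\theta\to\theta_*$ and $\Delta_n(\tilde\theta)$ converges to a point of $l+\R\be$. Then the law of $R^*$ tends to that of $\Phi(Z_1^\perp,\cT-l)$, where $Z_1$ is an independent copy of $Z$.

(c) For each fixed $l\in\cT$, the distribution function $H_l$ of $\max\{\Phi(Z_1^\perp,\cT-l),c_0U^*\}$ is continuous.
\end{lemma}

\begin{proof}
Put $Z_n^*(g)=\varepsilon^\T\mathsf Bg$ and $\langle g,g'\rangle_n=(\mathsf Bg)^\T\mathsf Bg'$. The Gaussian process $Z_n^*$ has increments with variance at most $C|g-g'|^2$, whatever $\tilde\theta$. By Lemma \ref{l1} and Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8), it is tight in $\mathbb D$ and its norm has bounded expectation.

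(a) We have $\sqrt{R^*}\le\sup|(\mathsf Bg)^\T\varepsilon^\perp|/|\mathsf Bg|$, the supremum being over $g\in\cE$ with $\mathsf Bg\ne0$. By \eqref{lower}, this is at most
\[
c^{-1/2}\sup_{h\in\cH}|Z_n^*(h,0,0)|+|\varepsilon_{(2)}|+|\varepsilon-\varepsilon^\perp|,
\]
where $\varepsilon_{(2)}$ consists of the coordinates after the $n$th. The last two terms are norms of standard normal vectors of bounded dimension. This proves the moment bound. By Markov's inequality, $\pv(\mu)\le C/\sqrt{R(\mu)}$ when $R(\mu)>c_0$, which gives the second claim.

(b) By S1, $\langle\cdot,\cdot\rangle_n\to\langle\cdot,\cdot\rangle$ uniformly on bounded subsets of $\cE$. So $Z_n^*\to Z_1$ in distribution. Since $(\tilde A,\tilde v^{1/2})\to(A,\sqrt v)\ne0$, the hyperplanes defining $\tilde\cL$ have bases that converge to a basis of $\{(b,s):A^\T b+\sqrt vs=0\}$. On that hyperplane $\Lambda$ is injective, by Proposition \ref{p1}(b). The Gram--Schmidt process thus gives $\langle\cdot,\cdot\rangle_n$-orthonormal bases $(e_{nj})$ of $\tilde\cL$ with $e_{nj}\to e_j$. Hence
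\[
\varphi_n(g):=(\mathsf Bg)^\T\varepsilon^\perp=Z_n^*(g)-\sum_jZ_n^*(e_{nj})\langle e_{nj},g\rangle_n
\]
converges in distribution to $Z_1^\perp$ in $\mathbb D$.

Now $R^*=\sup_{g\in\tilde\cT}\{2\varphi_n(g)-\langle g,g\rangle_n\}$ and $\tilde\cT=\cT_n-\Delta_n(\tilde\theta)\to\cT-l$. For any nonrandom sequence $\varphi_n\to\varphi$, this supremum tends to $\Phi(\varphi,\cT-l)$. The lower bound holds because each point of $\cT-l$ is a limit of points of $\tilde\cT$. The upper bound holds because the maximizers are bounded, so they have cluster points, and these lie in $\cT-l$. The extended continuous mapping theorem gives (b).

(c) The map $\varphi\mapsto\Phi(\varphi,\cT-l)$ is convex and lies between $0$ and $C\|\varphi\|_{\mathbb D}^2$. A centred Gaussian measure on a separable Banach space is log-concave (Borell, 1974) and gives positive mass to every ball about zero. So $y\mapsto\pr\{\Phi(Z_1^\perp,\cT-l)\le y\}$ is positive and log-concave on $(0,\infty)$, and hence continuous there. For $y\ge0$, $H_l(y)$ is this function multiplied by $\min(y/c_0,1)$, so it is also continuous at zero.
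\end{proof}

\section*{Appendix 4: Proof of Theorem 1}

By P\'olya's theorem, it suffices to show that $\pv(\mu_n)$ is asymptotically uniform under an arbitrary sequence $P_n$. We work along a subsequence as in Appendix 3. Lemma \ref{l3}(c) and Lemma \ref{l4} with $y=0$, for which the maximizer is $\Pi Z$, give
\begin{equation}\label{Rlim}
R(\mu_n)\to\sup_{\cT}q-\|\Pi Z\|^2=\Phi(Z^\perp,\cT-\Pi Z).
\end{equation}
The equality follows from $q(\Pi Z+g)=\|\Pi Z\|^2+2Z^\perp(g)-\|g\|^2$.

By Lemma \ref{l4}, Lemma \ref{l5}(b) applies with $l=\Pi Z$. The limit $H_{\Pi Z}$ is continuous by Lemma \ref{l5}(c), so the conditional distribution function of $\max(R^*,c_0U^*)$ converges to it uniformly. Therefore, almost surely,
\[
\pv(\mu_n)\to1-H_{\Pi Z}\big[\max\{\Phi(Z^\perp,\cT-\Pi Z),c_0U\}\big].
\]
The pair $(Z^\perp,U)$ is independent of $\Pi Z$. Given $\Pi Z=l$, the quantity in square brackets thus has the continuous distribution function $H_l$. Hence the limit is uniform on $(0,1)$. \qed

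\section*{Appendix 5: Proof of Theorem 2}

We again work along a subsequence as in Appendix 3. Define the nonrandom modulus
\[
\omega_n(M)=\max\{|\mu(\theta,G_n)-\mu_n|:\theta\in\Theta,\ |\Delta_n(\theta)|\le M\}.
\]
We first show that every attainable rate satisfies
\begin{equation}\label{mod}
\omega_n(M)=O(r_n)\quad\text{for each }M .
\end{equation}
Let $\theta_n'$ attain the maximum, and put $\theta'_n=\theta_n$ for indices outside the subsequence. Along any further subsequence with $\Delta_n(\theta_n')\to g$, Lemma \ref{l2}(b) shows that the log-likelihood ratio of $(\theta'_n,G_n)$ to $P_n$ tends to $Z(g)-\|g\|^2/2$. By Le Cam's first lemma the two sequences are mutually contiguous. Under $(\theta_n',G_n)$ we then have $\check\mu_n-\mu(\theta_n',G_n)=O_p(r_n)$ by attainability, and $\check\mu_n-\mu_n=O_p(r_n)$ by attainability and contiguity. Subtraction gives \eqref{mod}.

Now fix an outcome and any sequence $\mu_n'\in C_n\cup\{\hat\mu\}$. By Lemma \ref{l5}(a) and $R(\hat\mu)=0$, the sequence $R(\mu_n')$ is bounded. Since $\max W_n\ge0$, Lemma \ref{l3}(a) applies to the restricted maximizer at $\mu_n'$. Together with S3, it gives
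\begin{equation}\label{close}
|\Delta_n(\tilde\theta)|\le M\ \text{ for some }M,\qquad\mu_n'=\mu(\tilde\theta,G_n)+O(n^{-1/2}).
\end{equation}
Thus $|\mu_n'-\mu_n|\le\omega_n(M)+O(n^{-1/2})=O(r_n)$. The sequence $\mu'_n$ was arbitrary, so the supremum in part (1) is almost surely $O(r_n)$. This proves part (1). Part (2) follows from \eqref{close}, because all cluster points of $\tilde\theta$ are equivalent to $\theta_0$ by Lemma \ref{l3}(a). \qed

\section*{Appendix 6: Proofs of Theorem 3 and Corollary 1}

Here $P_n=(\theta_0,G)$ for all $n$.

\subsection*{The limit set}

Choose $1+\dim\beta$ points $x^j\in\cX$ at which the vectors $(1,u(x^j)^\T)$ are linearly independent. The gradient of $t_\theta(x)$ in $(\alpha,\beta)$ is a positive multiple of $(1,u(x)^\T)$. By the analytic implicit function theorem, there is an analytic curve
\[
\theta(\delta)=\big(\alpha(\delta),\beta(\delta)^\T,\gamma_0+\delta,\xi_0^\T\big)^\T,\qquad\theta(0)=\theta_0,
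\]
along which every $t_\theta(x^j)$ is constant. The function $t_{\theta(\delta)}-t_{\theta_0}$ is holomorphic in $\delta$ and bounded by $2F$. By identifiability it is not identically zero. Hence it equals $\delta^kh_0+O(|\delta|^{k+1})$ in $\|\cdot\|_F$, for some $k\ge1$ and some $h_0\neq0$ that vanishes at the $x^j$. This defines $k$.

Put $g^0=(h_0,0,0)$ and $\cL'=\{\Lambda(b,s):b_\gamma=0\}$. Evaluation at the $x^j$ shows that $\Lambda$ is injective on $\{b_\gamma=0\}$ and that $g^0\notin\cL'$. Any $\theta$ near $\theta_0$ can be written as $\theta(\delta)+b$ with $b_\gamma=0$, and then
\begin{equation}\label{curve}
\Delta_n(\theta)=\sqrt n\big\{\delta^kg^0+\Lambda(b,0)+O(|\delta|^{k+1}+|\delta||b|+|b|^2)\big\}.
\end{equation}
If $\Delta_n(\theta_n')$ is bounded, then $\theta'_n\to\theta_0$ by identifiability. The remainder in \eqref{curve} is then $o(|\delta|^k+|b|)$, so
\begin{equation}\label{rates}
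\delta=O(n^{-1/(2k)}),\qquad b=O(n^{-1/2}).
\end{equation}
It follows that $\cT=\cL'+I_kg^0$.

Let $\dot\theta$ be the derivative of the curve at zero. Its $\gamma$-component is one, and $\Lambda(\dot\theta,0)$ equals $g^0$ if $k=1$ and $0$ if $k\ge2$. So $V$ is nonsingular exactly when $k=1$.

If $k=1$, then $\cT$ is the range of $\Lambda$. On it, the functional $\Lambda(b,s)\mapsto A^\T b+\sqrt vs$ equals $\sigma\langle e_0,\cdot\rangle$, for a unit vector $e_0\in\cT$ and $\sigma^2=v+A^\T V^{-1}A>0$.

If $k\ge2$, then $\dot\mu=A^\T\dot\theta>0$ by Proposition \ref{p1}(b). Adding a multiple of $\dot\theta$ to $b$ leaves $\Lambda(b,s)$ unchanged, and can make either $b_\gamma$ or $A^\T b+\sqrt vs$ vanish. Thus $\cL=\cL'$. Write the component of $g^0$ orthogonal to $\cL$ as $\tau e_0$, with $\tau>0$ and $\|e_0\|=1$, and put $\sigma=\dot\mu^k/\tau$.

In both cases
\[
\cT=\cL+I_ke_0,\qquad e_0\perp\cL .
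\]
We take $N_n=Z_n(e_0)$, with limit $N=Z(e_0)$.

Suppose that $\psi=\exp$. The coefficient of $\delta^j$ in $t_{\theta(\delta)}-t_{\theta_0}$ is $\kappa_j/j!$ minus the affine function of $u$ that interpolates it at the chosen points. This gives the stated forms of $k$ and $\tau$. For $k\ge2$, take $b=\dot\theta$ in \eqref{slope}. Then $L=y-\kappa_1(x)$, so $\dot\mu=\E(\pi_{\theta_0}\kappa_2)$. This proves part (1).

\subsection*{Proof of parts (2)--(4)}

Fix an outcome, and let $n^{1/(2k)}(\mu_n'-\mu_0)\to y$, so that $\eta_n(\mu_n')\to\eta=y^k/\sigma$. We claim that the restricted maximum of $W_n$ at $\mu'_n$ tends to the maximum of $q$ over $\cL+\eta e_0$. We also claim that the hypothesis of Lemma \ref{l5}(b) holds, with $l$ the maximizer. For $k=1$ both claims are Lemma \ref{l4}.

Let $k\ge2$. If $\theta=\theta(\delta)+b$ satisfies \eqref{rates} and $\chi_n(\theta,p)$ is bounded, then S3 and the differentiability of $\mu(\cdot,G)$ give
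\begin{equation}\label{meanexp}
n^{1/(2k)}\{\mu(\theta,p)-\mu_0\}=\dot\mu\,n^{1/(2k)}\delta+o(1).
\end{equation}
The same expansion holds for $\mu(\theta,G)$. Any $g\in\cL+\eta e_0$ can be written as $\Lambda(b,s)+(y/\dot\mu)^kg^0$ with $b_\gamma=0$. Consider the parameter $\theta(n^{-1/(2k)}y')+b/\sqrt n$ with weights $p(s)$. By \eqref{meanexp} and the intermediate value theorem, its mean equals $\mu'_n$ for some $y'=y_n'\to y/\dot\mu$. By \eqref{curve} and Lemma \ref{l3}(b), the lower limit of the restricted maximum is at least $q(g)$.

Lemma \ref{l3}(a) now applies to the restricted maximizer, and $\tilde\theta\to\theta_0$. By \eqref{curve}--\eqref{meanexp}, each limit $g$ in that lemma lies in $\cL+\eta e_0$. It must therefore be the unique maximizer of $q$ on that set. This proves both claims.

For $g\in\cL$ we have $q(g+\eta e_0)=q(g)+2\eta N-\eta^2$. With Lemma \ref{l3}(c), this gives $R(\mu_n')\to R_k(N,\eta)$. Next, $\cT-l=\cL+(I_k-\eta)e_0$ and $Z_1^\perp$ vanishes on $\cL$. With $N'=Z_1(e_0)$, the limit in Lemma \ref{l5}(b) is therefore
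\[
\sup_{\eta'\in I_k}\{2(\eta'-\eta)N'-(\eta'-\eta)^2\}=R_k(\eta+N',\eta).
\]
Every sequence with $|\eta_n(\mu'_n)|\le M$ has subsequences of the kind just considered, and $R_k$ is continuous. This proves part (3).

By \eqref{close} and \eqref{rates}, $\eta_n$ is bounded on $C_n\cup\{\hat\mu\}$. Since $R(\hat\mu)=0$, every cluster point $\eta\in I_k$ of $\eta_n(\hat\mu)$ satisfies $R_k(N,\eta)=0$. It is thus the point of $I_k$ nearest to $N$. For $k\ge2$, the sequence $\theta(n^{-1/(2k)})$ shows that $\omega_n(M)\ge cn^{-1/(2k)}$ for some $M$, so \eqref{mod} excludes a faster attainable rate. For $k=1$ faster rates are excluded by definition. This proves part (2).

For odd $k$, part (3) gives, uniformly for bounded $\eta_n(\mu)$,
\[
\pv(\mu)=1-H\big(\max[\{N-\eta_n(\mu)\}^2,c_0U]\big)+o(1),
\]
where $H(y)=\pr(\chi_1^2\le y)\min(y/c_0,1)$. This function is continuous and strictly increasing on $[0,\infty)$, and $H(z^2)=1-a$ because $c_0<z^2$. Together with part (2), this proves part (4). \qed

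\subsection*{Proof of Corollary 1}

Let $(\theta_n',G)$ be contiguous to $(\theta_0,G)$. Then $\Delta_n(\theta_n')$ is bounded, since otherwise Lemma \ref{l2}(a) would make the likelihood ratio tend to zero along a subsequence. Take a subsequence along which it tends to $g$. By Le Cam's third lemma, $N_n$ is asymptotically normal with mean $\langle g,e_0\rangle$ and variance one. By \eqref{curve} and \eqref{meanexp}, $\eta_n\{\mu(\theta_n',G)\}\to\langle g,e_0\rangle$. The relation $\eta_n(\hat\mu)=N_n+o_p(1)$ and part (4) persist under contiguity, so $C_n$ is locally unbiased. They also show that the limit on the right side of the corollary is $\pr(|N-\eta_1|\le z)$, where $\eta_1=y^k/\sigma$.

Since $\be\in\cL$, the last coordinate of $e_0$ is zero. For each real $\eta$, the intermediate value argument above, applied to $\mu(\theta,G)$, gives nonrandom $\theta_{n,\eta}$ with
\[
\Delta_n(\theta_{n,\eta})\to\eta e_0,\qquad\eta_n\{\mu(\theta_{n,\eta},G)\}=\eta .
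\]
The corresponding log-likelihood ratio is $\eta N_n-\eta^2/2+o_p(1)$.

Let $\phi_n$ be the indicator that $C_n'$ excludes $\mu_0+yn^{-1/(2k)}$. Take a subsequence that attains the lower limit in the corollary and along which $(\phi_n,N_n)$ converges in distribution to some $(\phi,N)$. By Le Cam's third lemma, the expectation of $\phi_n$ under $\theta_{n,\eta}$ tends to $\E(\phi e^{\eta N-\eta^2/2})$. This is the power function of the test $\E(\phi|N)$ in the normal shift model. By local unbiasedness it is at most $a$ at $\eta_1$ and at least $a$ everywhere. The test that rejects for $|N-\eta_1|>z$ is uniformly most powerful among such tests (Lehmann and Romano, 2005, Section 4.2). Comparing the two powers at $\eta=0$ gives the result. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace{-1.5em}Andrews, I. and Mikusheva, A. (2016). Conditional inference with a functional nuisance parameter. \emph{Econometrica} 84, 1571--1612.

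Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.

Beer, G. (1993). \emph{Topologies on Closed and Closed Convex Sets}. Kluwer.

Beppu, K., Choi, J., Morikawa, K. and Im, J. (2022). Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.

Ekvall, K. O. and Bottai, M. (2022). Confidence regions near singular information and boundary points with applications to mixed models. \emph{Ann. Statist.} 50, 1806--1832.

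Feldman, G. J. and Cousins, R. D. (1998). Unified approach to the classical statistical analysis of small signals. \emph{Phys. Rev. D} 57, 3873--3889.

Gunning, R. C. and Rossi, H. (1965). \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall.

Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica} 69, 1645--1659.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability weighting methods and a remedy for nonignorable missing data. \emph{Biometrics} 79, 3215--3226.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{J. R. Stat. Soc. B} 85, 913--935.

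Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Ann. Statist.} 31, 807--832.

Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based inference for non-ignorable missing data. \emph{Statist. Sinica} 32, 271--292. arXiv:1908.01260.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111, 1673--1683.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. \emph{Ann. Statist.} 49, 2991--3014.

Nevo, A. (2003). Using weights to adjust for sample selection when auxiliary information is available. \emph{J. Bus. Econom. Statist.} 21, 43--52.

Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall.

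Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. \emph{J. Amer. Statist. Assoc.} 94, 1096--1120.

Tuvaandorj, P. (2026). Bootstrap likelihood ratio tests: quotient geometry and conditional inference. arXiv:2611.37598.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statist. Sinica} 24, 1097--1116.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\par\endgroup

\end{document}
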